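# Sharp limits of coarse endpoint interactions for reversible slow–fast diffusions on tori

Claude

*Autonomous unpublished manuscript*

## Abstract

A coarse coordinate makes Schrödinger bridges reusable when it retains the interaction that pairs their endpoints. Fast mixing can produce such coordinates. How many dimensions does it remove, and how soon? We answer this in the worst case, up to constants, for smooth reversible elliptic slow–fast diffusions on tori, measuring error by worst-query Kullback–Leibler (KL) divergence. With time-scale ratio $\varepsilon$ and horizon $T\le1$, the slow variables alone give error $O(\varepsilon^2/T^4)$ once $T$ exceeds a constant multiple of $\sqrt\varepsilon$. For every slow dimension $d$ and fast dimension $n$, we construct a reference for which, at small $\varepsilon$ and shorter horizons, no continuous representation removes even one dimension without constant error. For small horizons above this threshold and $r<n$, its best error with $d+r$ coordinates has order $\omega_r^2$, where $\omega_0\ge\omega_1\ge\cdots$ lists the numbers $\varepsilon^{\lceil|\alpha|/2\rceil}T^{-|\alpha|}$ over multi-indices $\alpha\in\mathbb N^d$ with $|\alpha|\ge2$. Explicit coordinates achieve this upper bound for every reference in the class. We also obtain matching bounds for endpoint layers and, over a stated accuracy range, for the number of coarse cells.

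## 1 Introduction

A Schrödinger bridge is the path law closest to a reference process among those with prescribed initial and final distributions (Léonard, 2014). When one reference serves many endpoint pairs, the pairing can be optimized on coarse states and then lifted using the prescribed conditionals. Anonymous (2027), cited below as RSB, bounds the error of this construction by the log-interaction that the coarse states miss. For slow–fast references, its Theorem 5.1 bounds that residual by $C(\varepsilon+e^{-cT/\varepsilon})$. The bound uses the slow variables as the coarse coordinate and keeps $T$ away from zero. Can a better coordinate improve the rate, and does the reduction begin as soon as the fast variables have mixed?

Both answers depend on what a fast variable does before it relaxes. Its initial value perturbs the mean of the slow motion, its covariance, and its higher cumulants. Moving the coarse coordinate absorbs the mean. Each remaining cumulant can vary independently and then needs its own coordinate. A bridge that crosses a fixed distance in time $T$ magnifies a cumulant of order $j$ by $T^{-j}$. A covariance perturbation of size $\varepsilon$ therefore has an order-one effect when $T\approx\sqrt\varepsilon$, although about $\varepsilon^{-1/2}$ relaxation times have passed.

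We make this precise by describing the rows of the transition kernel as an anisotropic box with one side per cumulant. For every reference in our class, the rows lie close to such a box. For an explicit reference, they fill its longest sides. Dimension theory then gives a lower bound against all continuous coarse coordinates, and packing gives one against all finite partitions.

**The results have three parts.** (i) One reference in each dimension limits every continuous or finite representation, and admits no accurate continuous reduction below horizon $\sqrt\varepsilon$. (ii) Matching upper bounds hold for all smooth reversible elliptic references on tori. (iii) For unrestricted endpoints, the uniform fiber error has sharp order $\varepsilon/t^2$ at a small time $t\gtrsim\sqrt\varepsilon$ from an endpoint.

## 2 Related Work

RSB is the closest work. We use its conditional lift, its worst-query risk, its stability argument, and its two-point converse. It gives no lower bound on the mixing rate and does not optimize the coordinate in its mixing theorem. Transition manifolds and lumpability describe reaction coordinates through kernel rows (Bittracher et al., 2018; 2023). The latter paper derives $O(\varepsilon)$ lumpability of the slow variables, in an averaged $L^1$ norm at times of order one. Its Remark 3.6 raises the balance between error, lag, and dimension, and leaves that optimization aside. We determine this balance for bridge-query error.

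Expansions of slow–fast transition densities are classical (Khasminskii & Yin, 1996). So are the Chapman–Enskog method and corrected initial conditions, on which our coordinates are based (Titulaer, 1978; Haake & Lewenstein, 1983). Feng et al. (2012) show that the scaling $\varepsilon=T^2$ changes the small-time large deviations of stochastic volatility models. That scale, and the tilted eigenvalue problem used in our example, appear in their work. Large deviations determine a log-kernel to accuracy $o(1/T)$, whereas bridge queries detect differences of order one and smaller.

Logarithmic derivative bounds for a fixed elliptic operator go back to Sheu (1991); see also Chen et al. (2021). We need bounds that are uniform as $\varepsilon\to0$. We derive them from Gaussian estimates (Aronson, 1967; Saloff-Coste, 1992) by modifying one step of a path, in the spirit of ratio-limit arguments (Kesten, 1963). The lower bound follows the topological approach to nonlinear widths (DeVore et al., 1989), here through Lebesgue's covering theorem.

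## 3 Problem setup

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\mathsf X=\mathbb T^d\times\mathbb T^n$, with $d,n\ge1$ and states $x=(\beta,z)$. A *smooth reference* is the stationary diffusion generated by

$$L^\varepsilon=\varepsilon^{-1}A+S,\qquad Au=\rho^{-1}\operatorname{div}_z(\rho a^F\nabla_zu),\qquad Su=\rho^{-1}\operatorname{div}(\rho a\nabla u),\tag{1}$$

where $0<\varepsilon\le1$. The probability density $\rho$ is positive, and the matrices $a^F,a$ are symmetric and positive definite. All three are smooth and independent of $\varepsilon$. Write $m=\rho\,dx$, and let $\pi_\beta$ be its conditional law given $\beta$. The transition density $k_t(x,y)$ relative to $m$ is smooth, positive, and symmetric.

An endpoint pair $(\mu,\nu)$ is *admissible* if both laws have finite entropy relative to $m$. Its exact coupling $\gamma^\star$ minimizes $\mathrm{KL}(\gamma\|k_T\,m\otimes m)$ over $\Pi(\mu,\nu)$. A *representation* consists of a map $q:\mathsf X\to\mathsf B$ and a positive kernel $W$ on $\mathsf B$. It answers a query by minimizing

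$$\mathrm{KL}(\Gamma\|q_\#\mu\otimes q_\#\nu)-\int\log W\,d\Gamma\quad\text{over }\Gamma\in\Pi(q_\#\mu,q_\#\nu),$$

and then drawing the fine endpoints independently from the conditionals of $\mu$ and $\nu$ given $q$. Call the resulting coupling $\widehat\gamma$. The risk is

$$\mathcal E(q,W)=\sup_{(\mu,\nu)\text{ admissible}}\ \mathrm{KL}(\widehat\gamma\|\gamma^\star)\vee\mathrm{KL}(\gamma^\star\|\widehat\gamma).\tag{2}$$

Filling in paths with the conditional reference bridges leaves both divergences unchanged. We consider two budgets, and in both the representation may depend on $\varepsilon$ and $T$.

- $\mathcal R_D$ is the infimum of (2) over continuous $q$ and $W$, with $\mathsf B$ any compact metric space of covering dimension at most $D$.
- $B(\eta)$ is the least $|\mathsf B|$ for which some measurable $q$ and some $W$ have risk at most $\eta^2$.

The first budget needs a regularity restriction, since a Borel isomorphism onto an interval loses no information. The identity map gives $\mathcal R_{d+n}=0$.

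For $\varepsilon<T^2\le1$ and $\alpha\in\mathbb N^d$ with $|\alpha|\ge2$, define

$$w_\alpha=\frac{\varepsilon^{\lceil|\alpha|/2\rceil}}{T^{|\alpha|}},\qquad \mathcal N(\eta)=(T\eta)^{-d}\prod_{|\alpha|\ge2}\max\Big\{1,\frac{w_\alpha}{\eta}\Big\}.\tag{3}$$

Let $\omega_0\ge\omega_1\ge\cdots$ list the widths $w_\alpha$ with multiplicity. The first $d(d+1)/2$ of them equal $\varepsilon/T^2$.

The generator (1) has the form studied in RSB, but we do not assume its conditions (SF1)–(SF4). Within our class, (SF2) as printed forces the slow coordinate to be autonomous (Remark B.8). We therefore prove the upper bounds directly from the coefficients.

## 4 Fast mixing leaves a hierarchy of interactions

Put $I=\{\alpha\in\mathbb N^d:2\le|\alpha|\le2n+2\}$. Choose $\xi_1,\dots,\xi_n\in\mathbb R^d$ with $\sum_i|\xi_i|^2\le1/4$ such that every $n\times n$ minor of $(\xi_i^\alpha)_{i\le n,\,\alpha\in I}$ is nonzero. Each minor is a nonzero polynomial in the $\xi_i$, so almost every choice works. Define

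$$L^\varepsilon=\varepsilon^{-1}\Delta_z+\Delta_\beta+\Delta_z+\sum_{i=1}^n\Big[\cos z_i\,(\xi_i\cdot\nabla_\beta)^2+\partial_{z_i}(\xi_i\cdot\nabla_\beta)\Big].\tag{4}$$

This is a smooth reference with constant $\rho$, $a^F=\mathrm{Id}$, and $a\ge\mathrm{Id}/2$. Each fast variable is a Brownian motion on a circle and modulates the slow diffusivity in one direction.

**Theorem 4.1** (Lower bounds for every representation). *Fix $d,n\ge1$ and the reference (4). For every sufficiently small $c_0>0$ there is $c>0$ such that the following hold for $0<T\le c_0$ and $0<\varepsilon\le c_0^3$.*

*(a) If $\varepsilon\ge c_0T^2$, then $\mathcal R_{d+n-1}\ge c$.*

*(b) If $\varepsilon\le c_0T^2$ and $0\le r<n$, then $\mathcal R_{d+r}\ge c\,\omega_r^2$.*

*(c) If $\varepsilon\le c_0T^2$ and $\omega_n\le\eta\le c_0$, then $B(\eta)\ge c\,\mathcal N(\eta)$.*

For example, take $T=\varepsilon^{2/3}$. The expression $\varepsilon+e^{-cT/\varepsilon}$ tends to zero, yet a continuous representation needs all $d+n$ dimensions for its risk to vanish.

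**Why it holds.** The reference has local solutions proportional to $e^{p\cdot\beta}\prod_ih_i(z_i)$, and positive mixtures of kernel columns approximate them for $|p|\le c/T$. The Taylor coefficients of $\sum_i\log h_i$ in $p$ are the cumulants. Any $n$ of those indexed by $I$ can be varied independently by moving $z$. A map to a space of too small a dimension must identify points on opposite faces of the resulting box, and a query concentrated near four points detects this (Appendices B.4–B.5).

## 5 Cumulant coordinates attain the bounds

The same box describes how to build a representation. We shift the slow variable by its first cumulant and append the cumulants of largest width.

**Theorem 5.1** (Upper bounds for every smooth reference). *For every smooth reference there are $c_0,C>0$ such that the following hold for $0<T\le1$ and $\varepsilon\le c_0T^2$.*

*(a) For $q(x)=\beta$, some continuous $W$ satisfies*

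$$\sup_{x,y}\big|\log k_T(x,y)-\log W(q(x),q(y))\big|\le\frac{C\varepsilon}{T^2},\qquad\mathcal E(q,W)\le\frac{C\varepsilon^2}{T^4}.$$

*(b) For $0\le r<n$, we have $\mathcal R_{d+r}\le C\omega_r^2$, using a smooth map $q:\mathsf X\to\mathbb T^d\times\mathbb R^r$.*

*(c) For $\omega_n\le\eta\le1$, we have $B(\eta)\le C\mathcal N(\eta)$.*

**Why it holds.** A kernel column can be as small as $e^{-C/T}$, so an additive expansion is insufficient. We show that each column is bounded by a constant multiple of its central value over slow distances of order $T$ and times of order $T^2$, uniformly in $\varepsilon$. On this window the effective scale ratio is $\varepsilon/T^2$, and a local expansion gives relative errors (Appendices B.2–B.3).

Sorting the widths at a fixed horizon gives the exact dimensions at which the order of accuracy improves.

**Corollary 5.2** (Dimension thresholds). *Put $D_0=d$ and $D_k=\binom{d+2k}{d}-1$ for $k\ge1$. For the reference (4) and any sufficiently small fixed $T$, as $\varepsilon\to0$,*

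$$\mathcal R_D\asymp\varepsilon^{2k}\qquad\text{whenever }D_{k-1}\le D<\min\{D_k,\,d+n\}.$$

*Proof.* Exactly $D_k-d$ multi-indices satisfy $2\le|\alpha|\le2k$. Hence $\omega_{D-d}\asymp\varepsilon^k$, and Theorems 4.1(b) and 5.1(b) apply. □

Thus, when $n\ge d(d+1)/2$, improving on order $\varepsilon^2$ takes exactly $d(d+1)/2$ extra coordinates. Any smaller number gains at most a constant factor. The cell count is also explicit. For $d=1$, an integer $s\ge1$, and $n\ge2s-1$, formula (3) gives $B(\varepsilon^s)\asymp\varepsilon^{-(s^2-s+1)}$ for the same reference and horizon.

## 6 Arbitrary endpoints have wider layers

RSB obtains layers of width $\varepsilon\log(1/\varepsilon)$ for endpoints whose log-densities have bounded $C^{2+\alpha}$ norm. We use the same fiber error and remove the endpoint restriction. For the exact bridge marginal $\mu_t$, put

$$\Theta_t=\sup_\beta\|\mu_t(\cdot\mid\beta)-\pi_\beta\|_{\mathrm{TV}}.$$

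**Theorem 6.1** (Endpoint-uniform layers). *For every smooth reference there is $C$ such that, for $0<t<T\le1$ and all admissible endpoints,*

$$\Theta_t\le C\Big(\frac{\varepsilon}{t^2}+\frac{\varepsilon}{(T-t)^2}\Big).$$

*For the reference (4) there are $c_0,c>0$ such that, whenever $t<T$, $t\le c_0$, and $\varepsilon\le c_0t^2$, some admissible pair has $\Theta_t\ge c\,\varepsilon/t^2$.*

The layer width that is uniform over endpoints and over $\beta$ therefore has order $\sqrt\varepsilon$, and the decay outside it is polynomial.

## 7 Conclusion

For smooth reversible slow–fast diffusions on tori, the widths (3) determine the worst-case tradeoff between dimension, horizon, and bridge-query accuracy. The slow variables are optimal in order among coordinates of their dimension, and the horizon at which they become accurate is $\sqrt\varepsilon$. The lower bounds use concentrated endpoints and a slow diffusivity that depends on the fast variables. They leave room for better rates with typical queries or additive slow noise. All constants may depend on the dimensions.

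# Appendix

## A Notation and conventions

Constants $c,C$ depend only on the dimensions and coefficients. We decrease the threshold $c_0<1$ finitely many times, which does not affect constants already obtained. We write $|\beta-\beta'|$ for torus distance, $P_t=e^{tL^\varepsilon}$, $\mathsf E$ for averaging against $\pi_\beta$, and $Q=\mathrm{Id}-\mathsf E$.

Set $\delta=\varepsilon/T^2$ and $K=n+1$. Suppose $T\le1$ and $\delta\le c_0$. The widths include $\delta,\delta^2,\dots,\delta^K$, while $w_\alpha\le\delta^{K+1}$ for $|\alpha|>2K$. Hence there are distinct $\alpha_0,\dots,\alpha_n\in I$ with $w_{\alpha_r}=\omega_r$, and

$$\delta^{r+1}\le\omega_r\le\delta,\qquad\delta^{K+1}\le c_0\,\omega_n.\tag{5}$$

With $\nabla^\varepsilon=(\nabla_\beta,\varepsilon^{-1/2}\nabla_z)$ and $J=\operatorname{diag}(\mathrm{Id},\sqrt\varepsilon\,\mathrm{Id})$, the generator is

$$L^\varepsilon=\rho^{-1}\nabla^\varepsilon\cdot(M\nabla^\varepsilon),\qquad M=\rho\,[\operatorname{diag}(0,a^F)+JaJ].\tag{6}$$

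The symmetric matrix $M$ is elliptic and has bounded derivatives of every order, uniformly in $\varepsilon$.

## B Proofs and theoretical details

We first reduce risk to a distance between kernel rows. We then bound this distance from above in cumulant coordinates for every reference, and from below for the reference (4).

### B.1 Row distance and bridge queries

Define

$$\mathsf d_T(x,x')=\sup_y|\log k_T(x,y)-\log k_T(x',y)|.$$

Integrating the pointwise comparison of two rows gives, for bounded measurable $g>0$,

$$|\log P_Tg(x)-\log P_Tg(x')|\le\mathsf d_T(x,x').\tag{7}$$

Taking $g=k_t(\cdot,y)$ shows that $\mathsf d_T$ is nonincreasing in $T$. The next lemma adapts Theorem B.15 and Corollary B.16 of RSB to a continuous state space.

**Lemma B.1** (Risk and fiber diameter).

*(i) Let $q$ be continuous onto a compact metric space, or measurable onto a finite set. If every fiber has $\mathsf d_T$-diameter at most $\eta>0$, then some continuous $W$ satisfies $|\log k_T-\log W\circ(q,q)|\le4\eta$ and $\mathcal E(q,W)\le16\eta^2$.*

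*(ii) Suppose that $q,W$ are continuous and $q(x)=q(x')$. Alternatively, suppose that $q$ has finitely many cells and $x,x'$ both lie in the support of the restriction of $m$ to one cell. Then $\mathcal E(q,W)\ge\log\cosh(\mathsf d_T(x,x')/4)$.*

*Proof.* By the entropy chain rule, $\widehat\gamma$ is the Schrödinger coupling for the kernel $W\circ(q,q)$ (RSB, Theorem B.5). For a kernel with bounded logarithm, the optimal density relative to $\mu\otimes\nu$ is the kernel times $f(x)g(y)$, with $\log f,\log g$ bounded (Nutz, 2021).

Let two such log-kernels differ by a function $e$ with $|e|\le e_0$ almost everywhere for $\mu\otimes\nu$. Their optimizers $\gamma_1,\gamma_2$ have equal marginals, so the factors cancel in the sum of the two divergences. Pinsker's inequality gives

$$4\|\gamma_1-\gamma_2\|_{\mathrm{TV}}^2\le\mathrm{KL}(\gamma_1\|\gamma_2)+\mathrm{KL}(\gamma_2\|\gamma_1)=\int e\,d(\gamma_1-\gamma_2)\le2e_0\|\gamma_1-\gamma_2\|_{\mathrm{TV}}.\tag{8}$$

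Thus the total variation is at most $e_0/2$, and each divergence is at most $e_0^2$.

(i) In the finite case, evaluate $k_T$ at one representative per cell. In the continuous case, compactness gives $\ell>0$ such that $\operatorname{dist}(q(x),q(x'))<\ell$ implies $\mathsf d_T(x,x')\le2\eta$. Take a finite partition of unity $\phi_i$ subordinate to $\ell$-balls centered at points $q(x_i)$, and put

$$\log W(s,s')=\sum_{i,j}\phi_i(s)\phi_j(s')\log k_T(x_i,x_j).$$

In both cases symmetry of $k_T$ bounds the residual by $4\eta$. Now apply (8).

(ii) Assume $\mathsf d:=\mathsf d_T(x,x')>0$. The function $\log k_T(x,\cdot)-\log k_T(x',\cdot)$ has absolute value $\mathsf d$ at some $y$. It vanishes at some $y'$, because both rows integrate to one.

Let $\mu$ be the equal mixture of $m$ conditioned on small balls around $x$ and $x'$. In the finite case, intersect these balls with the cell. Define $\nu$ from balls around $y$ and $y'$. This pair is admissible. As the radii shrink, $\log k_T$ is within $o(1)$ of a function that is constant on each of the four blocks. Likewise, $\log W\circ(q,q)$ is within $o(1)$ of a function of the second endpoint alone.

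By (8), the block masses of $\widehat\gamma$ tend to $1/4$. Those of $\gamma^\star$ tend to $p/2,p/2,(1-p)/2,(1-p)/2$, where $p/(1-p)=e^{\mathsf d/2}$, since scaling preserves the cross-ratio. Data processing gives

$$\liminf\mathrm{KL}(\widehat\gamma\|\gamma^\star)\ge-\tfrac12\log\big(4p(1-p)\big)=\log\cosh(\mathsf d/4).\qquad\square$$

### B.2 Relative kernel bounds at short horizons

We use Aronson's estimate in its weighted form (Aronson, 1967; Saloff-Coste, 1992). Suppose that $\rho$ and the eigenvalues of a symmetric matrix field $M$ on $\mathbb R^N$ lie in a fixed compact subset of $(0,\infty)$. Then, for all $t>0$, the heat kernel of $\rho^{-1}\operatorname{div}(M\nabla)$ has upper and lower bounds of the form $Ct^{-N/2}e^{-c|w-w'|^2/t}$. The constants depend only on $N$ and that compact set.

Apply this to (6) on the universal cover, in the variables $(\beta,\sqrt\varepsilon z)$. Returning to $z$ contributes a factor $\varepsilon^{n/2}$. For $t\ge\varepsilon$, summing over the fast periods contributes a factor comparable to $(t/\varepsilon)^{n/2}$. Summing over the slow periods then gives $G\ge1$ such that

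$$c\,t^{-d/2}e^{-G|\beta-\beta'|^2/t}\le k_t(x,x')\le C\,t^{-d/2}e^{-|\beta-\beta'|^2/(Gt)},\qquad\varepsilon\le t\le2.\tag{9}$$

The two sides can differ by $e^{C/t}$. The following comparison loses only a constant.

**Lemma B.2** (Comparison in both time directions). *Let $T\le1$ and $\varepsilon\le c_0T^2$. If $|t-T|\le T^2/2$ and $|\beta-\beta'|\le3T$, then $k_t(x',y)\le Ck_T(x,y)$ for all $z,z',y$.*

*Proof.* Put $\ell=T^2/(32G^2)$, and take $c_0$ small enough that $\varepsilon\le\ell$. We first show

$$k_{t'}(x,y)\le Ck_t(x,y)\qquad\text{for }t,t'\in[T/2,2T],\ |t-t'|\le\ell.\tag{10}$$

Let $j=\lfloor t'/(4\ell)\rfloor\ge1/T$. Observe the bridge of duration $t'$ from $x$ to $y$ at times $0,2\ell,\dots,2j\ell\le t'/2$, and call its positions $X_0,\dots,X_j$. By (9), their density relative to the unconditioned chain is

$$k_{t'-2j\ell}(X_j,y)/k_{t'}(x,y)\le e^{C/T}.$$

Set $Z_i=|\beta(X_{i+1})-\beta(X_i)|^2/\ell$. For the unconditioned chain, (9) gives $\mathbb E[e^{Z_i/(4G)}\mid X_0,\dots,X_i]\le C$. Jensen's inequality therefore yields

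$$\frac1{4G}\,\mathbb E_{\rm bridge}\sum_{i<j}Z_i\le\log\big(e^{C/T}C^j\big)\le C'j.$$

By Markov's inequality, there are a constant $C_1$ and an index $i<j$ for which $Z_i\le C_1$ has bridge probability at least $1/2$. That is,

$$\tfrac12k_{t'}(x,y)\le\iint_{|\beta(w)-\beta(w')|^2\le C_1\ell}P_{2i\ell}(x,dw)\,k_{2\ell}(w,w')\,k_{t'-2(i+1)\ell}(w',y)\,m(dw').$$

On this domain, (9) gives $k_{2\ell}\le Ck_{2\ell+t-t'}$, because $2\ell+t-t'\in[\ell,3\ell]$. Substitute this bound and remove the restriction on the domain. The Chapman–Kolmogorov identity gives (10).

For the spatial comparison, use $|\beta'-\beta(w)|^2\ge\frac12|\beta-\beta(w)|^2-9T^2$ in (9). This gives $k_\ell(x',w)\le Ck_{2G^2\ell}(x,w)$ for every $w$. Integrating against $k_{t-\ell}(w,y)\,m(dw)$ yields

$$k_t(x',y)\le Ck_{t-\ell+T^2/16}(x,y).$$

The time on the right lies in $[T/2,2T]$ and within $T^2$ of $T$. At most $32G^2+1$ applications of (10) finish the proof. □

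### B.3 Cumulant coordinates and the upper bounds

For $\tau=(\tau_\alpha)_{\alpha\in I}$, let $Y_\alpha(\tau)$ be the coefficient of $p^\alpha$ in $\exp(\sum_{\gamma\in I}\tau_\gamma p^\gamma)$. For $\alpha\in I$, this polynomial equals $\tau_\alpha$ plus terms of degree at least two.

**Lemma B.3** (Local expansion). *There are a smooth map $b:\mathsf X\to\mathbb T^d$ and functions $\kappa_\alpha$, $\alpha\in I$, independent of $T$, with the following properties. Both $(b-\beta)/\varepsilon$ and $\kappa_\alpha/\varepsilon^{\lceil|\alpha|/2\rceil}$ are polynomials in $\varepsilon$ with smooth coefficients. In particular, $\tau_\alpha:=\kappa_\alpha/T^{|\alpha|}=O(w_\alpha)$.*

*Let $T\le1$ and $\delta\le c_0$. Suppose that $\partial_tu=L^\varepsilon u$ and $|u|\le1$ on*

$$\mathcal C=\{|t-T|<T^2/2,\ |\beta-\beta_0|<2T,\ z\in\mathbb T^n\}.$$

*Put $V(\zeta)=\mathsf Eu(T,\beta_0+T\zeta)$. Then $\|V\|_{C^{2K+1}(|\zeta|\le1)}\le C$. Whenever $\zeta=(b(x)-\beta_0)/T$ has norm at most one,*

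$$u(T,x)=V(\zeta)+\sum_{\alpha\in I}Y_\alpha(\tau(x))\,\partial^\alpha V(\zeta)+O(\delta^{K+1}).\tag{11}$$

*Proof.* **Interior estimates.** Write $t=T+T^2s$ and $\beta=\beta_0+T\zeta$. By (6),

$$\rho\,\partial_su=\mathcal D\cdot(M\mathcal Du),\qquad\mathcal D=(\nabla_\zeta,\delta^{-1/2}\nabla_z).$$

The coefficients are independent of $s$ and have uniformly bounded derivatives in $(\zeta,z)$. We use cutoffs $\phi(s,\zeta)$, for which $|\mathcal D\phi|\le C$. Testing with $\phi^2u$ bounds $\mathcal Du$ in $L^2_{\rm loc}$. Testing with $\phi^2\partial_su$ and using symmetry of $M$ then bounds $\partial_su$. Since $\partial_su$ solves the same equation, all $\partial_s^ju$ and $\mathcal D\partial_s^ju$ are bounded in $L^2_{\rm loc}$.

Suppose that $\partial^\gamma\partial_s^ju$ and $\mathcal D\partial^\gamma\partial_s^ju$ are so bounded for all $j$ and all spatial multi-indices with $|\gamma|\le k$. Let $|\gamma|=k+1$. Every $\partial^\gamma\partial_s^ju$ is bounded, because $|\nabla f|\le|\mathcal Df|$ for any $f$. For $f=\partial_s^ju$,

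$$\mathcal D\cdot(M\mathcal D\partial^\gamma f)=\partial^\gamma(\rho\,\partial_sf)-\mathcal D\cdot F,$$

where $F$ is a bounded linear combination of the $\mathcal D\partial^{\gamma'}f$ with $|\gamma'|\le k$. Testing with $\phi^2\partial^\gamma f$ bounds $\mathcal D\partial^\gamma f$. Induction and Sobolev embedding now bound all derivatives of $u$ on smaller cylinders, uniformly in $\varepsilon$ and $T$.

In the original variables, write $f=O_*(\lambda)$ if

$$|\partial_t^j\partial_\beta^\alpha\partial_z^\gamma f|\le C_{j,\alpha,\gamma}\,\lambda\,T^{-2j-|\alpha|}$$

for all indices, on $|t-T|\le T^2/4$ and $|\beta-\beta_0|\le3T/2$. We have shown that $u$, and hence $v=\mathsf Eu$, is $O_*(1)$. This gives the bound on $V$.

**Expansion.** Let $A^{-1}Qf$ be the mean-zero solution of $Aw=Qf$ on each fiber. By elliptic regularity with the parameter $\beta$, the operator $A^{-1}Q$ preserves $O_*(\lambda)$. The operators $S$ and $\partial_t$ map it to $O_*(\lambda/T^2)$. Since $\mathsf EA=0$, the equation gives

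$$u=v+\varepsilon A^{-1}Q(\partial_t-S)u,\qquad\partial_tv=\mathsf ESu.\tag{12}$$

Define operators on functions of $\beta$ by

$$\chi_0=\mathrm{Id},\qquad\chi_{j+1}=A^{-1}Q\Big(\sum_{i=0}^j\chi_i\,\mathsf ES\chi_{j-i}-S\chi_j\Big),\qquad\mathcal X_k=\sum_{j\le k}\varepsilon^j\chi_j.$$

By induction, $\chi_j$ is a differential operator in $\beta$ of order at most $2j$, with smooth coefficients on $\mathsf X$. It annihilates constants for $j\ge1$. We claim that

$$u=\mathcal X_kv+O_*(\delta^{k+1}).\tag{13}$$

The case $k=0$ follows from (12). If (13) holds for $k$, then the second identity in (12) gives $\partial_tu=\mathcal X_k\mathsf ES\mathcal X_kv+O_*(\delta^{k+1}/T^2)$. The first identity becomes

$$u=v+\varepsilon A^{-1}Q(\mathcal X_k\mathsf ES-S)\mathcal X_kv+O_*(\delta^{k+2}).$$

For $j\le k$, the operator multiplying $\varepsilon^{j+1}$ is $\chi_{j+1}$. For $j>k$ it has order at most $2j+2$, so its contribution is $O_*(\delta^{k+2})$. This proves (13).

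**Recentering.** Write $\mathcal X_K=\sum_{|\alpha|\le2K}c_\alpha(x)\partial_\beta^\alpha$, whose constant term is one. Each $c_\alpha$ is a polynomial in $\varepsilon$ divisible by $\varepsilon^{\lceil|\alpha|/2\rceil}$. Define the cumulants by the formal series

$$\log\sum_{|\alpha|\le2K}c_\alpha p^\alpha=\sum_{|\alpha|\ge1}\kappa_\alpha p^\alpha,\qquad b=\beta+(\kappa_\alpha)_{|\alpha|=1}.\tag{14}$$

They have the same divisibility, because the ceiling function is subadditive.

Expand each $\partial^\alpha v(T,\beta)$ about $b$ to order $2K-|\alpha|$. After multiplication by $c_\alpha$, the remainder is at most

$$C\varepsilon^{\lceil|\alpha|/2\rceil+2K+1-|\alpha|}\,T^{-2K-1}\le C\delta^{K+1}.$$

The resulting operator at $b$ has symbol $e^{-(b-\beta)\cdot p}\sum c_\alpha p^\alpha$, truncated at degree $2K$. By (14), this is $1+\sum_{\alpha\in I}Y_\alpha(\kappa)p^\alpha$. Finally, $Y_\alpha(\kappa)=T^{|\alpha|}Y_\alpha(\tau)$, which gives (11). □

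Define the distance in cumulant coordinates by

$$N(x,x')=\frac{|b(x)-b(x')|}{T}+\sum_{\alpha\in I}|\tau_\alpha(x)-\tau_\alpha(x')|.$$

Center $\mathcal C$ at $\beta_0=b(x')$. If $|b(x)-b(x')|\le T$, subtracting two instances of (11) shows that every bounded solution satisfies

$$|u(T,x)-u(T,x')|\le C\big(N(x,x')+\delta^{K+1}\big)\sup_{\mathcal C}|u|.\tag{15}$$

**Proposition B.4** (Upper bound on row distance). *If $T\le1$, $\delta\le c_0$, and $|b(x)-b(x')|\le T$, then $\mathsf d_T(x,x')\le C(N(x,x')+\delta^{K+1})$.*

*Proof.* Since $|b(x')-\beta'|\le C\varepsilon\le T$, Lemma B.2 bounds $u=k_t(\cdot,y)/k_T(x',y)$ on $\mathcal C$, uniformly in $y$. Apply (15), use $\log s\le s-1$, and exchange $x$ with $x'$. □

*Proof of Theorem 5.1.* By Lemma B.1(i), it suffices to bound fiber diameters.

(a) If $\beta=\beta'$, then $|b(x)-b(x')|\le C\varepsilon$ and $N(x,x')\le C\delta$. Hence

$$\mathsf d_T((\beta,z),(\beta,z'))\le C\varepsilon/T^2.\tag{16}$$

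(b) Take $q=(b,\kappa_{\alpha_0},\dots,\kappa_{\alpha_{r-1}})$ and $\mathsf B=q(\mathsf X)$. Every omitted width is at most $\omega_r$. By (5) and Proposition B.4, the fibers have diameter at most $C\omega_r$.

(c) Divide $\mathbb T^d$ into cubes of side at most $cT\eta$, and the range of each $\tau_\alpha$ into intervals of length at most $c\eta$. Pulling back by $(b,\tau)$ gives at most $C\mathcal N(\eta)$ cells. Since $\delta^{K+1}\le c_0\eta$, their diameters are at most $\eta/4$ when $c$ and $c_0$ are small. □

### B.4 The explicit reference realizes independent cumulants

Throughout this subsection the reference is (4). On the circle, consider

$$h''+\vartheta h'+\sigma\cos z\;h=\lambda h,\qquad\frac1{2\pi}\int h\,dz=1.\tag{17}$$

At $\sigma=\vartheta=0$, the eigenvalue zero is simple and isolated. It therefore continues to an eigenpair $(\lambda,h)$ that is analytic in $(\sigma,\vartheta)$ near the origin (Kato, 1966). For $\sigma=0$ the pair is $(0,1)$, so $\lambda=O(\sigma)$. Solving at first order in $\sigma$ gives

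$$h=1+\sigma\cos z+O(\sigma^2+|\sigma\vartheta|).\tag{18}$$

For $p\in\mathbb R^d$, put $\bar\varepsilon=\varepsilon/(1+\varepsilon)$, $\sigma_i=\bar\varepsilon(\xi_i\cdot p)^2$, and $\vartheta_i=\bar\varepsilon\,\xi_i\cdot p$. When these parameters are small, let $(\lambda_i,h_i)$ be the corresponding eigenpairs. Substitution shows that

$$U(t,x)=e^{p\cdot(\beta-\beta_0)+\Lambda(t-T)}\prod_ih_i(z_i),\qquad\Lambda=|p|^2+\bar\varepsilon^{-1}\sum_i\lambda_i=O(|p|^2),\tag{19}$$

solves $\partial_tU=L^\varepsilon U$ on the cover $\mathbb R^d\times\mathbb T^n$.

**Lemma B.5** (A box of cumulants). *There is $c_1>0$, with $c_1\sqrt d\le1/4$, such that the following holds for $T\le1$ and $\delta\le c_0$. Some continuous $\Psi:[0,1]^{d+n}\to\mathsf X$ satisfies*

$$b(\Psi(s))=c_1(s_1,\dots,s_d),\qquad\tau_{\alpha_r}(\Psi(s))=\tau_{\alpha_r}(\Psi(0))+c_1\omega_rs_{d+1+r}\quad(0\le r<n).$$

*Proof.* Expand $\log h=\sum_{k\ge1,\,l\ge0}\sigma^k\vartheta^lf_{k,l}(z)$, and set $f_{2k}=f_{k,0}$ and $f_{2k+1}=f_{k,1}$. We first show that no $f_j$ is constant. Write $h'/h=\sum_{k\ge1}\sigma^k\varphi_k$. Equation (17) gives

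$$\varphi_k'+\vartheta\varphi_k=\text{const}-\mathbf 1_{k=1}\cos z-\sum_{j=1}^{k-1}\varphi_j\varphi_{k-j}.$$

By induction, $\varphi_k$ is a trigonometric polynomial of degree at most $k$. Denote its coefficient of $e^{\mathrm ikz}$ by $\mathrm i(-1)^{k-1}y_k$. Then

$$(k-\mathrm i\vartheta)\,y_k=\tfrac12\mathbf 1_{k=1}+\sum_{j=1}^{k-1}y_jy_{k-j}.$$

Thus $y_k$ is a power series in $\mathrm i\vartheta$ with strictly positive coefficients. Every $f_j'$ is consequently a nonzero trigonometric polynomial. Choose $z_*$ with $f_j'(z_*)\ne0$ for $2\le j\le2K$.

Next we identify the cumulants. They depend only on $z$, because the coefficients of (4) do. Apply (13) to $U$ with $T=1$ and $|p|\le1$. This gives

$$\prod_ih_i(z_i)=\sum_{|\alpha|\le2K}c_\alpha(z)p^\alpha+O(\varepsilon^{K+1}).$$

The product and the sum are analytic in $(\varepsilon,p)$, so their power series agree modulo $\varepsilon^{K+1}$. The same holds for their logarithms. Now $\sigma_i^k\vartheta_i^l=\bar\varepsilon^{\,k+l}(\xi_i\cdot p)^{2k+l}$. Among terms of degree $j$ in $p$, the least power of $\varepsilon$ is $\lceil j/2\rceil$, attained only at $k=\lfloor j/2\rfloor$. Hence, for $\alpha\in I$,

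$$\frac{\kappa_\alpha(z)}{\varepsilon^{\lceil|\alpha|/2\rceil}}\bigg|_{\varepsilon=0}=\frac{|\alpha|!}{\alpha!}\sum_i\xi_i^\alpha f_{|\alpha|}(z_i).$$

For any $n$ distinct indices in $I$, the Jacobian of these functions at $(z_*,\dots,z_*)$ is a nonzero multiple of a minor of $(\xi_i^\alpha)$. Apply the inverse function theorem with parameter $\varepsilon$. For all small $\varepsilon$, the $n$ normalized cumulants have a continuous right inverse on a fixed cube. There are finitely many index sets, so one side length $c_1$ serves for all of them.

Use the inverse for $\alpha_0,\dots,\alpha_{n-1}$ to define the fast component of $\Psi$. Since $b-\beta$ depends only on $z$, the slow component can then be chosen to give the required value of $b$. □

The solutions (19) are not periodic. To use them in (7), we approximate them by solutions on the torus.

**Lemma B.6** (Localization). *There is $\theta_0\in(0,1]$ with the following property. Let $\varepsilon\le T^2\le1$, $|\theta|\le\theta_0$, and $p=\theta/T$. For every $\beta_0$, some bounded measurable $g>0$ on $\mathsf X$ satisfies*

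$$|P_tg(x)-U(t,x)|\le Ce^{-c/T}\qquad\text{for }|\beta-\beta_0|\le1,\ 0<t\le2T.$$

*Proof.* Let $g$ be the periodic function that agrees with $U(0,\cdot)$ for $\beta-\beta_0\in[-\pi,\pi)^d$. On the cover, the slow process $\beta_t$ is a martingale with bounded diffusion matrix. Thus $\mathbb E_xe^{v\cdot(\beta_t-\beta)}\le e^{C|v|^2t}$ for all $v\in\mathbb R^d$.

These moments and Itô's formula give $U(t,x)=\mathbb E_xU(0,X_t)$. They also show that $\Omega=\{|\beta_t-\beta|\ge2\}$ has probability at most $Ce^{-c_2/T}$, with $c_2>0$ independent of $\theta_0$. Outside $\Omega$, we have $g(X_t)=U(0,X_t)$. Both random variables have $L^2$ norm at most $Ce^{C\theta_0/T}$. By Cauchy–Schwarz, their expectations differ by at most $Ce^{(C\theta_0-c_2/2)/T}$. Choose $\theta_0$ small. □

**Proposition B.7** (Lower bound on row distance). *If $T\le c_0$, $\delta\le c_0$, and $|b(x)-b(x')|\le1/4$, then*

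$$\mathsf d_T(x,x')\ge c\min\{1,N(x,x')\}-C\delta^{K+1}.$$

*Proof.* Put $\beta_0=b(x')$, $\zeta=(b(x)-\beta_0)/T$, and $N=N(x,x')$. For $|\theta|\le\theta_0$, let $u=P_tg$ be given by Lemma B.6. We split the argument at a small constant $\zeta_0\le1$.

Suppose that $|\zeta|\le\zeta_0$. The solution $U$ is bounded on $\mathcal C$, and its rescaled fiber average is $V(\zeta)=e^{\theta\cdot\zeta}$. Apply (11) to $U$ and (15) to $u-U$. Since $\tau=O(\delta)$, we obtain

$$u(T,x)-u(T,x')=\theta\cdot\zeta+\sum_{\alpha\in I}\big(\tau_\alpha(x)-\tau_\alpha(x')\big)\theta^\alpha+O\big((\zeta_0+\delta+e^{-c/T})N+\delta^{K+1}\big).$$

All norms on polynomials of degree at most $2K$ are equivalent. Some $|\theta|\le\theta_0$ therefore makes the displayed polynomial at least $cN$ in absolute value. Choose $\zeta_0$ and then $c_0$ small enough to absorb the error proportional to $N$. Both values of $u$ lie in $(0,C]$, so (7) gives the claim.

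Suppose instead that $|\zeta|>\zeta_0$, and take $\theta=-\theta_0\zeta/|\zeta|$. By (18) and $|b-\beta|\le C\varepsilon$,

$$u(T,x)\le e^{-\theta_0\zeta_0}+C(\delta+e^{-c/T}),\qquad u(T,x')\ge1-C(\delta+e^{-c/T}).$$

For small $c_0$, (7) gives $\mathsf d_T(x,x')\ge\theta_0\zeta_0/2$. □

### B.5 Dimension and cell lower bounds

Lebesgue's covering theorem states the following (Hurewicz & Wallman, 1941). If no member of a finite open cover of $[0,1]^{D+1}$ meets two opposite faces, then some point lies in at least $D+2$ members.

Consequently, a continuous map from this cube to a compact metric space of dimension at most $D$ identifies two points on opposite faces. Otherwise, the images of opposite faces are disjoint compact sets. The target then has a finite open cover in which no member meets both images of an opposite pair. Refining it to multiplicity at most $D+1$ and pulling back contradicts the theorem.

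*Proof of Theorem 4.1.* (b) Let $(q,W)$ be continuous, with target of dimension at most $d+r$. Restrict $\Psi$ to its first $d+r+1$ coordinates, setting the others to zero. There are points on opposite faces whose images $x,x'$ satisfy $q(x)=q(x')$. Lemma B.5 gives $N(x,x')\ge c_1\omega_r$. By Proposition B.7 and (5), for small $c_0$,

$$\mathsf d_T(x,x')\ge cc_1\omega_r-Cc_0\omega_n\ge c'\omega_r.\tag{20}$$

Lemma B.1(ii) gives $\mathcal E(q,W)\ge\log\cosh(c'\omega_r/4)\ge c''\omega_r^2$.

(a) Put $T_0=\sqrt{\varepsilon/c_0}$, so that $T\le T_0\le c_0$. The derivation of (20) used only the continuity of $q$ and the dimension of its target. Apply it at horizon $T_0$ with $r=n-1$. Monotonicity of the row distance and (5) give two points in one fiber with

$$\mathsf d_T(x,x')\ge\mathsf d_{T_0}(x,x')\ge c'c_0^n.$$

Now apply Lemma B.1(ii) at horizon $T$.

(c) For a constant $C_*\ge1$, take a grid in $[0,1]^{d+n}$ containing the origin. Give it spacing $C_*T\eta$ in the first $d$ directions and $C_*\eta/\omega_r$ in direction $d+1+r$. Since $\eta\ge\omega_n$, it has at least $C_*^{-d-n}\mathcal N(\eta)$ points. By Proposition B.7, the images under $\Psi$ of distinct grid points satisfy

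$$\mathsf d_T\ge c\min\{1,c_1C_*\eta\}-C\eta\ge8\eta,$$

provided that $C_*$ is large and then $c_0$ is small.

For any finite partition, the supports of the restrictions of $m$ to its cells cover $\mathsf X$. If there are fewer cells than grid points, one support contains two of these images. Lemma B.1(ii) then gives risk at least $\log\cosh(2\eta)>\eta^2$. □

### B.6 Endpoint layers and scope

*Proof of Theorem 6.1.* The density of $\mu_t$ relative to $m$ is

$$\psi(w)=\int\frac{k_t(x,w)\,k_{T-t}(w,y)}{k_T(x,y)}\,\gamma^\star(dx\,dy).$$

Suppose that $\varepsilon\le c_0\min\{t,T-t\}^2$. By symmetry and (16), the oscillation of $\log\psi$ on each fiber is at most $C\varepsilon/t^2+C\varepsilon/(T-t)^2$. This oscillation bounds the conditional total variation. In the remaining case, the claim holds by taking $C\ge1/c_0$.

For the lower bound, apply Lemma B.6 at horizon $t$, with $\theta=\theta_0\xi_1/|\xi_1|$, and write $\delta=\varepsilon/t^2$. Let $\mu\propto g\,m$ and $\nu=\mu P_T$. This pair is admissible. Its bridge is the diffusion started from $\mu$, so reversibility gives $\mu_t\propto(P_tg)\,m$.

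On the fiber over $\beta_0$, the function $P_tg-U(t,\cdot)$ has size $O(e^{-c/t})$. By (15), its oscillation there is $O(\delta e^{-c/t})$. Equation (18) now gives, for small $c_0$,

$$\int\cos z_1\;\mu_t(dz\mid\beta_0)=\frac{\sigma_1/2+O(\delta^2+\delta e^{-c/t})}{1+O(e^{-c/t})}\ge c\,\delta.$$

The same integral against $\pi_{\beta_0}$ vanishes, so $\Theta_t\ge c\delta/2$. □

**Remark B.8** (The mixing hypotheses of RSB). Let $H$ be the restriction of $QS$ to functions of $\beta$. For a smooth reference, its adjoint is $H^\dagger=\mathsf ESQ$. The two bounds in equation (136) of RSB, part of (SF2), make $H^\dagger H$ bounded from $C^{2+\alpha}$ to $C^1$ for a Hölder exponent $\alpha<1$.

The differential operator $H$ annihilates constants. If $H\ne0$, it therefore has order $j\in\{1,2\}$. Then $H^\dagger H$ has order exactly $2j$, since its principal symbol is the fiber average of the squared modulus of that of $H$. Testing on Fourier modes of frequency $\lambda\to\infty$ gives $\lambda^{2j+1}\le C\lambda^{2+\alpha}$, which is false. Hence $H=0$, and $\beta$ evolves autonomously. Theorem 5.1(a) recovers the $O(\varepsilon)$ residual at each fixed horizon $T\le1$ for all references (1), including the coupled example (4).
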